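# A Trichotomy for Modular Active Prognosis and Diagnosis with Controllable Shared Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the architectures for which enforcing prognosability or diagnosability in a modular discrete-event system reduces, without loss of permissiveness, to clusters of boundedly many modules. We assume that modules have bounded size, shared events are controllable, and controllable events are observable. Each module must remain live and has its own fault class, with delays counted in its own observations. For classes of architectures closed under deleting modules and synchronizations, the answer depends on two patterns: the *line*, in which only neighbors synchronize, and the *bus*, in which all modules synchronize together.

For a prescribed delay, the supremal supervisor is always the product of the supremal supervisors of bounded clusters if and only if the class omits some line. If the delay need only be finite, products of bounded-cluster supervisors are as powerful as monolithic supervisors if and only if the class omits both some line and some bus. For the classes in between, bounded clusters still determine which behaviors can be permitted, and enforceability is decidable in linear time for each module size. However, the necessary cluster size has no computable bound, and no single algorithm is polynomial with a degree independent of the module size. If the class contains all lines, enforceability is EXPTIME-complete for some fixed module size.

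## I. Introduction

A discrete-event system (DES) is *diagnosable* if its observations reveal each fault after a bounded delay [2]. It is *prognosable* if they announce each fault beforehand, without false alarms [3]. *Active diagnosis* and *active prognosis* use a supervisor to obtain these properties while keeping the plant live [4]. For a single automaton, both problems are EXPTIME-complete [5], [6].

Large plants are given as synchronous products of modules, and one would like to avoid constructing the product. Hu, Miao, Komenda, and Li [1] propose to enforce the property in each module and to compose the resulting supervisors. They conclude by asking when modular enforcement is no more restrictive than monolithic enforcement. For language specifications, sufficient conditions are known. They combine nonconflict of the local supervisors with assumptions on shared events or with observation consistency [8], and observation consistency is undecidable [9].

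We answer the question of [1] for conditions on the *architecture*, that is, on which modules share events. We allow each supervisor to use a cluster of $h$ modules, where $h$ may depend on the size $m$ of the modules but not on their number $l$. The method of [1] has $h=1$.

Throughout, shared events are controllable and controllable events are observable. Every module must remain live, and faults and delays are treated per module, as in modular diagnosability [7]. Prognosis means standard prognosis, as in the modular part of [1]. Classes of architectures are closed under deleting modules and synchronizations. Our contributions are the following.

1. If the class omits some line, bounded clusters determine exactly which strings a successful supervisor can permit. For a prescribed delay, the product of their supremal supervisors is the supremal monolithic supervisor (Theorem 1). The proof gives no explicit value of $h$.
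2. On buses with no prescribed delay, this locality cannot be made effective. The cluster size has no computable bound in $m$. No algorithm decides enforceability in time $g(m)\,l^c$, although a linear-time algorithm exists for each $m$ (Theorem 2 and Corollary 1). No complexity-theoretic hypothesis is used.
3. Lines and buses are the only obstacles, which yields a trichotomy for all such classes (Theorem 3).

The closest structural result that we know is Wrochna's dichotomy for homomorphism reconfiguration, which is tractable on bounded tree-depth and PSPACE-complete on paths [10]. Its tractable side has a uniform algorithm. Buses are related to population control, where one action is applied to many identical agents. Whether every population size can be controlled is decidable for adversarial agents [11] and for random agents [12], and the latter proof also uses downward-closed winning sets. In our setting, where the supervisor can also address individual modules, the corresponding question is undecidable.

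Our proofs borrow three further ideas: Ding's well-quasi-ordering of graphs without long paths [13], Mayr's restarting of lossy computations [14], and diagonalization in the style of the parameterized halting problems of Chen and Flum [15].

Section II fixes the model, and Section III describes solutions in local terms. Section IV proves the existence of bounded clusters. Section V treats buses. Section VI treats lines and gives the classification, and Section VII concludes.

## II. Preliminaries and Concepts

### A. Automata and supervisors

A deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ has a partial transition function and generates the prefix-closed language $L(G)$. The observable, controllable, and fault events form the sets $\Sigma_o$, $\Sigma_c$, and $\Sigma_f\subseteq\Sigma\setminus\Sigma_o$. The projection $P$ erases unobservable events. An *explanation* of an observation $w$ is a string $s\in L(G)$ with $P(s)=w$.

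A *closed loop* is a nonempty prefix-closed language $K\subseteq L(G)$ that is controllable and normal:
$$K(\Sigma\setminus\Sigma_c)\cap L(G)\subseteq K,\qquad K=P^{-1}P(K)\cap L(G).$$
If $\Sigma_c\subseteq\Sigma_o$, these are exactly the languages that a supervisor can achieve [16].

### B. Modular plants and architectures

A modular plant is a synchronous product $G=\|_{i\in V}G_i$ of automata over alphabets $\Sigma_i$. A module has *size at most $m$* if it has at most $m$ states and at most $m$ events. The *scope* of an event $\sigma$ is $\{i\mid\sigma\in\Sigma_i\}$. An event is *private* if its scope is a singleton, and *shared* otherwise. All plants in this paper satisfy the following assumptions.

> **(A1)** No module has a cycle of unobservable events.
>
> **(A2)** Shared events are controllable, and controllable events are observable.

A *cluster* is a nonempty set $I\subseteq V$. We write $G_I=\|_{i\in I}G_i$, and $P_I$ for the projection onto the alphabet of $G_I$, with $P_i=P_{\{i\}}$.

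**Definition 1 (Architectures).** The *architecture* of $G$ is the pair $(V,\mathcal E)$, where $\mathcal E$ is the set of scopes of shared events. A *subarchitecture* consists of a cluster $I$ and any family of sets $E\cap I$ with $E\in\mathcal E$ and $|E\cap I|\ge2$. A class $\mathcal A$ of architectures is *hereditary* if it is closed under isomorphism and subarchitectures. We denote by $\mathcal A[m]$ the set of plants with architecture in $\mathcal A$ and modules of size at most $m$.

For $d\ge2$ and $V=\{1,\dots,d\}$, the *line* $\mathrm{Line}_d$ has the scopes $\{i,i+1\}$, and the *bus* $\mathrm{Bus}_d$ has the single scope $V$. ⋄

For example, the architectures in which any two scopes are nested or disjoint form a hereditary class. This class contains all buses and omits $\mathrm{Line}_3$.

Running times refer to a random-access machine, with the events numbered consecutively.

### C. Diagnosability, prognosability, and solutions

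A string is *$i$-faulty* if it contains a fault of $G_i$. Let $|t|_i$ be the number of observable events of $G_i$ in $t$.

**Definition 2.** Let $n\ge1$. A closed loop $K$ is

- *live* if for all $s\in K$ and $i\in V$ there is $t$ with $st\in K$ and $|t|_i\ge1$;
- *diagnosable with delay $n$* if, whenever $st\in K$, $s$ is $i$-faulty, and $|t|_i\ge n$, every $r\in K$ with $P(r)=P(st)$ is $i$-faulty;
- *prognosable with delay $n$* if, whenever $s\in K$ is $i$-faulty, every $rt\in K$ with $P(r)=P(s)$ and $|t|_i\ge n$ is $i$-faulty. ⋄

For one module and regular $K$, the existence of a delay is the usual diagnosability or prognosability. For several modules, we count delays as in [7], whereas [1] merges the fault classes and counts all events. Under the latter count, even a product of independent diagnosable modules can fail to be diagnosable, because a faulty module may idle while another runs.

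From now on, one of the two properties is fixed. Every result holds for either choice.

**Definition 3 (Solutions).** An *$n$-solution* is a live closed loop that has the property with delay $n$. A *solution*, or *$\infty$-solution*, is an $n$-solution for some finite $n$. The plant is *enforceable* if it has a solution. For $1\le n\le\infty$, let $S_n(G)$ be the union of all $n$-solutions.

A solution is *$h$-modular* if it equals $\|_I K_I$, where the clusters $I$ cover $V$, each has at most $h$ modules, and $K_I$ is a closed loop of $G_I$. ⋄

We study the existence of $h$-modular solutions and the identity
$$S_n(G)=\big\|_{I\subseteq V,\ 1\le|I|\le h}\;S_n(G_I).\tag{1}$$
For finite $n$, a nonempty $S_n(G)$ is the supremal $n$-solution, by Lemma 3 below. The language $S_\infty(G)$ consists of the strings that some successful supervisor permits, but it need not be a solution.

**Example 1.** Let $C_0$ have two states $q,q'$ and a fault transition from the initial state $q$ to $q'$. A controllable event *retry* loops at both states, and a controllable event *stop* loops at $q'$ only. Permitting fewer than $n$ retries before the first *stop* gives an $n$-solution. Hence $S_\infty(C_0)=L(C_0)$, which is neither diagnosable nor prognosable. In particular, the closure under arbitrary unions stated in [1, Sec. IV] fails without a common delay. ■

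## III. Characterization of Solutions

### A. Local observations

**Lemma 1.** Let $w\in\Sigma_o^*$, and for each $i$ let $s_i$ explain $P_i(w)$ in $G_i$. Then $w$ has an explanation $s$ in $G$ with $P_i(s)=s_i$ for all $i$.

*Proof.* Before each letter of $w$, insert, for each $i$ in its scope, the unobservable block that precedes this occurrence in $s_i$. Then append the final unobservable blocks of all $s_i$. Unobservable events are private by (A2), so the resulting string projects to each $s_i$. ∎

Call an observation $u$ of $G_i$ *$n$-late* if it has a fault-free explanation and, in addition,

- for diagnosis: $u$ has an explanation in which a fault is followed by at least $n$ observable events;
- for prognosis: $u=u'u''$, where $u'$ has a faulty explanation and $|u''|\ge n$.

**Lemma 2.** For finite $n$, the $n$-solutions are the languages $P^{-1}(W)\cap L(G)$, where $W\subseteq P(L(G))$ is nonempty, prefix-closed, and satisfies the following conditions for every $w\in W$.

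- **(C)** If $\sigma\in\Sigma_o\setminus\Sigma_c$ and $w\sigma\in P(L(G))$, then $w\sigma\in W$.
- **(L)** For each $i$ and each state $q$ reached by an explanation of $w$, some string $t$ executable from $q$ satisfies $wP(t)\in W$ and $|t|_i\ge1$.
- **(D)** No $P_i(w)$ is $n$-late.

*Proof.* Normality says that $K=P^{-1}(W)\cap L(G)$ for $W=P(K)$. Since $K$ then contains every explanation of every $w\in W$, controllability is (C) and liveness is (L).

Strings that violate the delay for module $i$ project to witnesses that some $P_i(w)$ is $n$-late. Conversely, suppose that $P_i(w)$ is $n$-late. By Lemma 1, each of the two witnessing local explanations extends to a global explanation of $w$, or of the appropriate prefix of $w$. Both belong to $K$ by normality, and together they violate the delay. ∎

**Lemma 3.** Let $n$ be finite.

1. A union of a nonempty family of $n$-solutions is an $n$-solution.
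2. A product of $n$-solutions of plants with disjoint alphabets is an $n$-solution.
3. If $K$ is an $n$-solution of $G$, then $P_I(K)$ is an $n$-solution of $G_I$.

*Proof.* Conditions (C), (L), and (D) are preserved by unions and by shuffles over disjoint alphabets. This gives the first two claims.

For the third, $P_I(K)$ is a nonempty, prefix-closed, live sublanguage of $L(G_I)$. Let $s\in K$. If $\sigma$ is uncontrollable and $P_I(s)\sigma\in L(G_I)$, then $\sigma$ is private. Hence $s\sigma\in L(G)$, and so $s\sigma\in K$. Thus $P_I(K)$ is controllable.

Let $I\ne V$, and let $r\in L(G_I)$ have the same observation as $P_I(s)$. Lemma 1, applied to the two modules $G_I$ and $G_{V\setminus I}$, gives an explanation $s'$ of $P(s)$ with $P_I(s')=r$. Then $s'\in K$, so $P_I(K)$ is normal. Finally, projection leaves the observations of the modules in $I$ unchanged, so (D) holds. ∎

By Lemma 3, the inclusion $\subseteq$ in (1) always holds, also for $n=\infty$.

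### B. Types and viable configurations

Fix $n\le\infty$. Put $\nu=n$ if $n$ is finite, and $\nu=0$ otherwise. The *type* of a local observation $u$ consists of:

- the set $N(u)$ of states reached by its fault-free explanations;
- for $0\le k\le\nu$, the set $F_k(u)$ of states reached by explanations in which a fault is followed by at least $k$ observable events;
- the value $\rho(u)=\min\{\nu,|u|-|u'|\}$, where $u'$ is the shortest prefix of $u$ with a faulty explanation, and $\rho(u)=\bot$ if there is none.

An explanation of $u\sigma$ is an explanation of $u$ followed by $\sigma$ and an unobservable string. Hence the type of $u$ and the event $\sigma$ determine the type of $u\sigma$. For finite $n$, the type also determines whether $u$ is $n$-late.

Let $x(w)$ be the vector of the types of the strings $P_i(w)$. By Lemma 1, the states reached by explanations of $w$ form the product of the sets $N\cup F_0$. We call them *compatible* with $x(w)$. In particular, $x(w)$ determines whether $w\in P(L(G))$.

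A *configuration* is a pair $(G,x(w))$ with $w\in P(L(G))$. A configuration $(G,x)$ is *viable* if $x=x(w')$ for some $w'\in P(S_n(G))$. By Lemma 3, every restriction $(G_I,x_I)$ of a viable configuration is viable.

**Lemma 4.** An observation $w\in P(L(G))$ belongs to $P(S_n(G))$ if and only if $(G,x(v))$ is viable for every prefix $v$ of $w$.

*Proof.* (Only if) The language $S_n(G)$ is prefix-closed.

(If) We use induction on $|w|$. For $w=\varepsilon$, viability implies that an $n$-solution exists. Otherwise, let $W$ be the set of observations of an $n$-solution that permits the proper prefixes of $w$. By viability, some $n$-solution has a set of observations $W'$ containing a string $w'$ with $x(w')=x(w)$. Put
$$W''=W\cup\{wv\mid w'v\in W'\}.$$
This set is prefix-closed, and $x(wv)=x(w'v)$ for all $v$. Therefore $W''\subseteq P(L(G))$, and (C) and (L) at $wv$ follow from (C) and (L) at $w'v$. For finite $n$, so does (D), and Lemma 2 applies.

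Let $n=\infty$, and let $n_0$ be a common delay of $W$ and $W'$. We show that $W''$ has delay $n_1=n_0+|w|$. Suppose that $ab$ is $n_1$-late, where $a=P_i(w)$, $b=P_i(v)$, and $w'v\in W'$. Put $a'=P_i(w')$. Then $|b|\ge n_0$, and $a'b$ has a fault-free explanation.

For diagnosis, split the witnessing faulty explanation as $r_1r_2$ with $P(r_1)=a$. Replace $r_1$ by an explanation of $a'$ that reaches the same state and is faulty exactly when $r_1$ is. In the resulting explanation of $a'b$, a fault is followed by at least $n_0$ observable events.

For prognosis, let $u'$ be the witnessing prefix of $ab$. If $u'$ is a prefix of $a$, then $\rho(a')=\rho(a)\ne\bot$, so some prefix of $a'$ has a faulty explanation. If $u'=ab_1$, then $a'b_1$ has one.

In each case $a'b$ is $n_0$-late, which is a contradiction. ∎

### C. Deciding enforceability of a given plant

**Proposition 1.** Enforceability is decidable. For each fixed $m$, it is decidable in exponential time for plants with modules of size at most $m$.

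*Proof.* We use the types for $n=\infty$ and declare some observable events of each module $i$ to be *discharges*. For prognosis, an event is a discharge if afterwards $\rho=\bot$ or $N=\emptyset$. For diagnosis, we use a breakpoint set $B_i$ as in [5], initially $F_0(\varepsilon)$. At each observable event $\sigma$ of the module, $B_i$ is replaced by its successors under $\sigma$ followed by unobservable events. If $B_i$ or $N$ is then empty, the event is a discharge and $B_i$ is reset to $F_0$.

In both cases, $k+1$ consecutive local events without a discharge end in a $k$-late observation. Conversely, at most one of the last $k$ events of a $k$-late observation is a discharge. For diagnosis, this holds because a reset after the fault captures the faulty explanation, which then keeps $B_i$ nonempty. Thus (D) holds for some delay if and only if the numbers of consecutive local events without a discharge are bounded.

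Write $q\overset{\sigma}{\Rightarrow}q'$ if an unobservable string followed by $\sigma$ leads from $q$ to $q'$ in $G$. Consider a game whose positions record $x$, the sets $B_i$, and possibly a *challenge* $(q,i)$ with $q$ compatible with $x$. A round has three steps.

1. If no challenge is pending, the plant may choose one.
2. The supervisor chooses a set $\gamma$ of feasible observable events. This set must contain all feasible uncontrollable observable events, and every compatible state must have a $\Rightarrow$-step labeled in $\gamma$. If $(q,i)$ is pending, the supervisor also proposes a step $q\overset{\sigma}{\Rightarrow}q'$ with $\sigma\in\gamma$. It loses if it cannot choose.
3. The plant picks $\sigma'\in\gamma$, and $x$ and the sets $B_i$ are updated. A pending challenge becomes $(q',i)$ if $\sigma'=\sigma\notin\Sigma_i$, and ends otherwise.

The supervisor wins an infinite play if every challenge ends and every module that moves infinitely often discharges infinitely often. This is a Streett game with $l+1$ pairs and, for fixed $m$, with $2^{O(l)}$ positions. A Streett game with $M$ positions and $k$ pairs can be solved in time $(Mk)^{O(k)}$, and its winner has a finite-memory strategy [17]. It remains to show that the supervisor wins if and only if $G$ is enforceable.

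Given a solution, the supervisor wins by choosing $\gamma=\{\sigma\mid w\sigma\in W\}$ and answering each challenge with a witness of (L).

Conversely, take a finite-memory winning strategy. We define a supervisor that generates the challenges itself from a first-in, first-out queue. At every observation, including $\varepsilon$, it appends all pairs $(q,i)$ with $q$ compatible. Whenever no challenge is pending, the first entry becomes the challenge. When $\sigma$ occurs, each waiting entry is advanced along a fixed $\sigma$-step, or is deleted if it has none.

The resulting set $W$ satisfies (C). For (L), follow the entry $(q,i)$ created at $w$, always choosing an enabled event along which it can advance. Finitely many entries precede it and every challenge ends, so it eventually becomes the challenge. Following the proposed steps then leads to an event of $\Sigma_i$.

Finally, suppose that a module made more moves without a discharge than there are pairs of a position and a memory state. The plant could then repeat forever a cycle on which this module moves without a discharge, and would win. Hence (D) holds for some delay. ∎

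## IV. Existence of Bounded Clusters

### A. Architectures that omit a line

We use two known results. First, for all $a,b$ there is $D$ such that every graph with a path on $D$ vertices contains an induced path on $a$ vertices or a complete bipartite subgraph $K_{b,b}$ [18]. Second, finite multisets over a well-quasi-order are well-quasi-ordered by injective domination [19]. Recall that every subset $Y$ of a well-quasi-order has a finite subset $Y_0$ such that each element of $Y$ lies above an element of $Y_0$.

**Lemma 5.** Let $\mathcal A$ be hereditary and omit $\mathrm{Line}_d$. For all $m$ and $n\le\infty$, there is $h$ such that every nonviable configuration of a plant in $\mathcal A[m]$ has a nonviable restriction to at most $h$ modules.

*Proof.* Consider the bipartite graph that joins each module to its events. It contains no $K_{m+1,m+1}$, since modules have degree at most $m$. It has no induced path on $2d$ vertices, since the $d$ modules of such a path and the events between them would give the subarchitecture $\mathrm{Line}_d$. Hence its paths have fewer than $D=D(m,d)$ vertices. A depth-first search forest of this graph therefore has height less than $D$, and every edge of the graph joins a vertex to one of its ancestors.

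Number the states and the events within each module, and color the edge $\{i,\sigma\}$ with the number of $\sigma$ in $\Sigma_i$. Encode a configuration $(G,x)$ by a depth-first search forest in which each vertex is labeled with:

- whether it is a module or an event;
- for each depth, the color of its edge to its ancestor at that depth, if this edge exists;
- for a module $i$, its numbered automaton, the attributes of its events (observable, controllable, fault), and $x_i$.

The labels come from a finite set that depends only on $m$, $n$, and $d$.

An *embedding* of forests is an injection that preserves roots, parents, and labels. One tree embeds in another exactly when the root labels agree and the subtrees of its root embed into distinct subtrees of the other root. By induction on the height and the multiset theorem, our forests are well-quasi-ordered by embedding.

Suppose that $\varphi$ embeds an encoding of $(G,x)$ into an encoding of $(G',x')$. It preserves depths and ancestors, and hence colored edges. It therefore sends the $k$th event of module $i$ to the $k$th event of module $\varphi(i)$. These two modules have the same numbered automaton, so the image module has no further events. Since $\varphi$ is injective on events, $(G,x)$ is isomorphic to the restriction of $(G',x')$ to $\varphi(V)$.

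Among all encodings of nonviable configurations, choose finitely many, $H_1,\dots,H_r$, such that each of these encodings embeds one of them. Any $h\ge1$ that bounds their numbers of modules has the required property. ∎

**Theorem 1.** Assume (A1) and (A2), and let $\mathcal A$ be a hereditary class that omits some line. For all $m$ and $1\le n\le\infty$, there is $h$ such that (1) holds for every $G\in\mathcal A[m]$.

*Proof.* Take $h$ from Lemma 5, and let $s$ belong to the right-hand side of (1). The singleton clusters show that $s\in L(G)$. Let $v$ be a prefix of $P(s)$. For every cluster $I$ with $|I|\le h$, we have $P_I(v)\in P(S_n(G_I))$, so the restriction of $(G,x(v))$ to $I$ is viable. By Lemma 5, $(G,x(v))$ is viable. Lemma 4 now gives $P(s)\in P(S_n(G))$, and normality gives $s\in S_n(G)$. ∎

For finite $n$, each factor in (1) depends only on the model of its cluster. If all factors are nonempty, their product is the supremal $n$-solution. In particular, it is live, and no nonconflict hypothesis is needed.

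**Corollary 1.** For $\mathcal A$ as in Theorem 1 and each $m$, there exists an algorithm that decides enforceability on $\mathcal A[m]$ in time $O(l)$.

*Proof.* Take $n=\infty$ and compute an encoding of $(G,x(\varepsilon))$ by depth-first search. The plant is enforceable if and only if none of the fixed forests $H_1,\dots,H_r$ embeds in it. To test this, add a common root to each forest. Working upward, compute for each vertex the set of subtrees of these patterns that embed at it. This set depends only on the label and on how many children have each possible set, counted up to the pattern size. The test therefore takes linear time. ∎

### B. Architectures that omit a line and a bus

**Proposition 2.** Let $\mathcal A$ be hereditary and omit $\mathrm{Line}_d$ and $\mathrm{Bus}_d$. Put $h=(md)^d$. For every $G\in\mathcal A[m]$, identity (1) holds for all $n\le\infty$, and every solution is contained in an $h$-modular solution. Moreover, a single algorithm decides enforceability for all $m$ in time $g(m)\,l$, with $g$ computable.

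*Proof.* Every scope has fewer than $d$ modules, so each module shares events with fewer than $md$ others. A shortest chain of modules connecting two given modules forms a line, and so has fewer than $d$ members. Hence each connected component $C$ has at most $h$ modules.

Distinct components have disjoint alphabets. By Lemma 3, $S_n(G)=\|_C S_n(G_C)$. The right-hand side of (1) lies between these two languages, so (1) holds. By the same lemma, a solution $K$ is contained in the solution $\|_C P_C(K)$. The algorithm applies Proposition 1 to each component. ∎

## V. Active Prognosis and Diagnosis on Buses

### A. Products of cluster supervisors are insufficient

Theorem 1 applies to buses. Without a prescribed delay, however, a supervisor must also ensure progress, and proper clusters may be unable to do so.

**Proposition 3.** For every $h$, there is an enforceable bus plant with modules of size at most four that has no $h$-modular solution.

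*Proof.* Take $C_0$ from Example 1 and $l>h$ workers. Worker $j$ moves from its initial state *idle* to *clean* or *dirty* by the private, observable, uncontrollable events $a_j$ and $b_j$, respectively. The shared event *retry* takes *clean* to *idle* and *dirty* to *out*. The shared event *stop* takes *clean* to *out*. Both loop at *out*, and there are no other transitions.

Among the shared events, let the supervisor enable only *retry* if some worker is dirty, and only *stop* otherwise. Each retry sends a worker to *out*, so at most $l$ retries precede *stop*. From every reachable state some shared event can occur later, possibly after the fault. This closed loop is therefore a solution.

Suppose that $K=\|_I K_I$ is an $h$-modular solution. Let $u=a_1\cdots a_l$, and let $u_j$ be $u$ with $b_j$ in place of $a_j$. Assume that $w=(u\,\mathit{retry})^k\in K$. By controllability, $wu_j\in K$. The only feasible observable event after $wu_j$ is *retry*, so liveness and normality give $wu_j\,\mathit{retry}\in K$. Each cluster $I$ misses some worker $j$, and hence
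$$P_I(wu\,\mathit{retry})=P_I(wu_j\,\mathit{retry})\in K_I.$$
Thus $wu\,\mathit{retry}\in K$. By induction, $K$ permits the $k$-late observation $\mathit{retry}^k$ of $C_0$ for every $k$, which is a contradiction. ∎

### B. Simulation of token programs

A *token program* $\Pi$ has finitely many *piles*, including an initial pile $R$. It has finitely many *locations*, including an initial location $p_0$ and a final location $p_e$. Each nonfinal location carries one of the following instructions:

- an existential or universal choice between two locations;
- a test $(X,Y,p',p'')$: if pile $X$ is nonempty, move one token from $X$ to $Y$ and go to $p'$, and otherwise go to $p''$.

The program *accepts* $l\ge0$ if the existential player can force a visit to $p_e$, starting at $p_0$ with $l$ tokens, all in $R$.

**Lemma 6.** From a deterministic Turing machine with a polynomial clock, one can compute a token program that accepts $l$ if and only if the machine accepts $1^l$.

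*Proof.* Such a machine can be effectively converted into an equivalent alternating two-way multihead finite automaton [20], [21]. On the input $1^l$, represent its head positions by numbers in $\{0,\dots,l\}$, keeping visits to the right endmarker in the finite control. Store the left-to-right order of the heads in the location. Use one pile for each gap between consecutive heads and for each of the two outer gaps. These piles hold $l$ tokens in total, initially all in the rightmost gap.

To move a head right, transfer a token from the gap on its right to the gap on its left. If the right gap is empty and another head follows, exchange the two heads in the stored order and repeat. If no head follows, the head is at the end of the input. Left moves are symmetric, and tests with $X=Y$ inspect a gap without changing it. Accepting states lead to $p_e$, and rejecting states loop. ∎

We construct a bus plant $G^l(\Pi)$ with a coordinator and $l$ identical workers, one for each token. A shared event cannot count workers, so it cannot move exactly one token. Instead, the plant selects the tokens to be moved, and the supervisor may challenge the selection by splitting it in two. The plant must then discard one part, which it can do without loss only if it selected a single token.

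A *worker* has one state for each pile and starts in $R$. Its further states are *out*, *ask*, *no*, $y_0,y_1,z_0,z_1$. Private uncontrollable events lead from *ask* to *no* and from *ask* to $y_0$. A private controllable event *mark* leads from $y_0$ to $y_1$.

The *coordinator* starts in $p_0$. Its states are the locations, three states $\kappa,\kappa_0,\kappa_1$, and three states $p^-,p^+,p^?$ for each location $p$ with a test $(X,Y,p',p'')$. It has the following private transitions:

- two at each choice location, controllable if the choice is existential and uncontrollable otherwise;
- the uncontrollable *empty*: $p\to p^-$ and *nonempty*: $p\to p^+$;
- the controllable *pass*: $p^-\to p''$;
- the uncontrollable transitions $\kappa\to\kappa_0$ and $\kappa\to\kappa_1$, on distinct events.

The shared events are listed below, with $b\in\{0,1\}$. A worker in a pile state or in *out* has a self-loop on every shared event for which no transition is listed. A worker in any other state blocks such events.

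| Event | Coordinator | Worker |
|---|---|---|
| $\mathit{drop}_X$ | $p^-\to p_0$ | $X\to\mathit{out}$; other piles $\to R$ |
| $\mathit{open}_X$ | $p^+\to p^?$ | $X\to\mathit{ask}$ |
| $\mathit{move}_{X,Y}$ | $p^?\to p'$ | $\mathit{no}\to X$; $y_0,y_1\to Y$ |
| $\mathit{cut}$ | $p^?\to\kappa$ | $\mathit{no}\to R$; $y_0\to z_0$; $y_1\to z_1$ |
| $\mathit{keep}_b$ | $\kappa_b\to p_0$ | $z_b\to R$; $z_{1-b}\to\mathit{out}$; all piles $\to R$ |
| $\mathit{stop}$ | $p^?\to p_e$; $p_e\to p_e$ | $\mathit{no}\to\mathit{out}$ |

All these events are observable. Finally, replace the coordinator by a healthy copy and a faulty copy, and start in the healthy one. A fault leads from each healthy state to its faulty twin, and *stop* is kept only in the faulty copy.

For either property, an observation of the coordinator is then $n$-late exactly when it has length at least $n$ and contains no *stop*. The module size depends only on $\Pi$.

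**Proposition 4.**

(a) If $\Pi$ accepts every $k\le l$, then $G^l(\Pi)$ is enforceable.

(b) If $G^l(\Pi)$ is enforceable, then $\Pi$ accepts $l$.

*Proof.* (a) The supervisor works in phases. A phase starts at $p_0$ with some number $k$ of workers in $R$ and the others in *out*. At existential locations, the supervisor follows a strategy that wins $\Pi$ with $k$ tokens within a bounded number of instructions. Such a strategy exists because this game is finite.

After *empty*, the supervisor enables *pass* if $X$ is empty, and $\mathit{drop}_X$ otherwise. After *nonempty*, it enables $\mathit{open}_X$ and waits until no worker is in *ask*. Let $j$ be the number of workers then in $y_0$.

- If $j=0$, it enables *stop*.
- If $j=1$, it enables $\mathit{move}_{X,Y}$.
- If $j\ge2$, it enables in succession *mark* for one of these workers, *cut*, and the event $\mathit{keep}_b$ chosen by the coordinator.

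At $p_e$, it enables *stop*. All other controllable events are disabled.

Under this supervisor, each $\mathit{drop}_X$ and each $\mathit{keep}_b$ sends at least one worker to *out* and starts a new phase. There are thus at most $l+1$ phases. Until it ends, a phase follows $\Pi$ exactly, so its length is bounded. Hence boundedly many events precede the first *stop*, and (D) holds for some delay. An observable event is always possible, after the fault if necessary. Every run therefore reaches *stop*, which involves all modules and can be repeated forever. The closed loop is live.

(b) Suppose that $\Pi$ does not accept $l$, and let $W$ be the set of observations of a solution. Let $Z$ be the set of program configurations with $l$ tokens from which the existential player cannot force $p_e$. It contains the initial configuration and no final one. It is closed under tests and existential choices, and at each universal choice some successor stays in $Z$.

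Call $w\in W$ *losing* if it contains no *stop* and leaves the coordinator at a location and all $l$ workers in piles, forming a configuration in $Z$. The empty observation is losing. We extend each losing observation to a longer one, adding at least one event of the coordinator. By (C), we may append any feasible uncontrollable observable event. By (L), every element of $W$ has a one-letter extension in $W$.

At a universal location, choose a successor in $Z$. At an existential location, either feasible event will do.

At a test with $X$ empty, append *empty*. The next event is either *pass*, which executes the test correctly, or $\mathit{drop}_X$, which restores the initial configuration with all $l$ workers.

At a test with $X$ nonempty, append *nonempty* and then $\mathit{open}_X$, the only feasible event. Send one worker from *ask* to $y_0$ and the others to *no*. The selected worker blocks *stop*. After at most one *mark*, the next event is therefore $\mathit{move}_{X,Y}$ or *cut*. The former executes the test correctly. After the latter, the selected worker is in some $z_b$. Append the transition to $\kappa_b$ and then $\mathit{keep}_b$, the only feasible event. This again restores the initial configuration with all $l$ workers.

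Thus $W$ permits $n$-late observations of the coordinator for every $n$, contradicting (D). ∎

**Remark 1.** Propositions 3 and 4 involve a single fault event. Their negative parts use liveness only to exclude deadlock, and their supervisors bound the total number of events before *stop*. Both propositions therefore also hold for the global definitions of [1], with deadlock-free closed loops. ■

### C. Locality on buses is not effective

Let $h_{\rm bus}(m)$ be the least $h$ for which (1) holds, with $n=\infty$, for all bus plants with modules of size at most $m$. This number is finite by Theorem 1.

**Theorem 2.** The following hold for bus plants satisfying (A1) and (A2), with no prescribed delay.

1. No computable function is an upper bound for $h_{\rm bus}$.
2. Given a coordinator and a worker, it is undecidable whether the plant is enforceable for every number of workers.
3. No algorithm decides enforceability for all module sizes $m$ in time $g(m)\,l^c$, for any constant $c$ and any function $g$, computable or not.

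*Proof.* Given a Turing machine $M$, use Lemma 6 to compute a program $\Pi$ that accepts $l$ exactly when $M$ does not halt on the empty input within $l$ steps. By Proposition 4, all plants $G^l(\Pi)$ are enforceable if and only if $M$ does not halt. This proves the second claim.

If $M$ halts after exactly $T\ge2$ steps, then $G^{T-1}(\Pi)$ is enforceable and $G^T(\Pi)$ is not. Every cluster of $G^T(\Pi)$ with fewer than $T$ modules is isomorphic to a cluster of $G^{T-1}(\Pi)$, and so is enforceable by Lemma 3. For $G=G^T(\Pi)$ and $h<T$, the right-hand side of (1) thus contains $\varepsilon$, while the left-hand side is empty. Hence $T\le h_{\rm bus}(m)$, where the module size $m$ is computable from $M$. A computable upper bound would decide the halting problem. This proves the first claim.

For the third claim, suppose that such an algorithm $A$ exists. Choose an integer $e$ such that, for every fixed $\Pi$, a Turing machine can construct $G^l(\Pi)$ and simulate $A$ on it in $O(l^{e-1})$ steps. Only the hidden constant depends on $\Pi$.

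For a Turing machine $z$, let $\Pi_z$ accept $l$ exactly when $z$ does not reject $1^l$ within $l^e$ steps. By Lemma 6, $\Pi_z$ is computable from the code of $z$. The recursion theorem gives a machine $z$ that accepts the empty input and behaves as follows on $1^l$ with $l\ge1$. It computes $\Pi_z$, runs $A$ on $G^l(\Pi_z)$, and rejects if and only if $A$ answers "enforceable." The cost of computing $\Pi_z$ does not depend on $l$, so $z$ halts within $l^e$ steps for all large $l$.

If $\Pi_z$ failed to accept some $l$, then $z$ would reject $1^l$. The plant $G^l(\Pi_z)$ would then be enforceable, contradicting Proposition 4(b). Hence $\Pi_z$ accepts every $l$. By Proposition 4(a), every $G^l(\Pi_z)$ is enforceable, so $z$ rejects every nonempty input $1^l$. For large $l$ it does so within $l^e$ steps, and then $\Pi_z$ does not accept $l$. This is a contradiction. ∎

## VI. Active Prognosis and Diagnosis for Hereditary Classes

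### A. Lines

**Proposition 5.** There is $m$ such that the following hold for line plants with modules of size at most $m$.

1. For each $h$, some enforceable plant has no $h$-modular solution and violates (1) for every $n\le\infty$.
2. Enforceability is EXPTIME-hard.

*Proof.* In both constructions, all events are observable and there are no faults.

1) Let $l>h$. Module $j$ first chooses a bit $b_j$ by a private uncontrollable event. It then executes $e_{j-1}^c$ for either $c\in\{0,1\}$, followed by $e_j^{c\oplus b_j}$, and enters a state with a private self-loop. All events $e_j^c$ are controllable, and the transitions on $e_l^1$ are deleted. The architecture is $\mathrm{Line}_l$.

Module $l$ can reach its self-loop only if module 1 executes $e_0^c$ with $c=b_1\oplus\dots\oplus b_l$. Waiting for all bits and then enabling this event gives a solution.

Let $K=\|_I K_I$ be an $h$-modular solution, and let $u$ be a string that chooses all the bits in order, with parity $c$. By controllability and liveness, $ue_0^c\in K$ and $ue_0^{1-c}\notin K$. For each cluster $I$, flipping a bit outside $I$ gives a string $u'$ with $u'e_0^{1-c}\in K$ and $P_I(u')=P_I(u)$. Hence $P_I(ue_0^{1-c})\in K_I$ for all $I$, and so $ue_0^{1-c}\in K$, which is a contradiction.

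Since there are no faults, $S_n$ does not depend on $n$. If (1) held, $S_n(G)$ would therefore be an $h$-modular solution.

2) We use the standard simulation of a tape by a row of automata. Fix an alternating linear-space Turing machine with an EXPTIME-complete language, which exists by [20] and padding. We may assume that its head moves at every step and stays on the input with its endmarkers. We may also assume that every branch halts and that every nonhalting configuration has two successors, possibly equal. Replace acceptance by an endless sweep between the endmarkers.

Module $j$ stores tape cell $j$ and, when the head is there, the control state. It selects a transition by a private event, which is uncontrollable at universal states and controllable otherwise. It then updates its symbol and passes the new control state to a neighbor by a shared event. The module size is constant, and the input is encoded in the initial states.

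Rejecting configurations are deadlocks. A live closed loop avoids them, permits both universal choices, and permits at least one existential choice. It therefore contains an accepting computation tree. Conversely, an accepting strategy leads every run to the sweep, and so defines a live closed loop. ∎

**Remark 2.** The lower bounds of Sections V and VI persist for plants that are live without control, so that faults are the only reason to intervene. Add to every state of every module a private controllable transition, on a new event, to a new state $q$. Add a fault from $q$ to another new state $q'$, and self-loops at $q$ and $q'$ on one new private, observable, uncontrollable event. The uncontrolled plant becomes live. No solution can enter $q$, so the solutions of the plant and of its clusters are unchanged. The module size grows by at most three. ■

### B. The classification

**Theorem 3.** Assume (A1) and (A2), and fix diagnosability or prognosability in the sense of Definitions 2 and 3. Every hereditary class $\mathcal A$ falls into exactly one of the following cases.

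1. **$\mathcal A$ omits some line and some bus.** There is $d$ such that, on $\mathcal A[m]$ with $h=(md)^d$, identity (1) holds for all $n\le\infty$ and every solution is contained in an $h$-modular solution. A single algorithm decides enforceability in time $g(m)\,l$, with $g$ computable.

2. **$\mathcal A$ omits some line and contains all buses.** For all $m$ and $n\le\infty$, identity (1) holds on $\mathcal A[m]$ for some $h$. For $n=\infty$, the least such $h$ has no computable bound in $m$. Enforceability is decidable in linear time for each $m$, but no single algorithm decides it in time $g(m)\,l^c$. For each $h$, some enforceable plant in $\mathcal A[4]$ has no $h$-modular solution.

3. **$\mathcal A$ contains all lines.** There is $m$ such that enforceability is EXPTIME-complete on $\mathcal A[m]$. For each $h$, some enforceable plant in $\mathcal A[m]$ has no $h$-modular solution and violates (1) for every $n\le\infty$.

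*Proof.* The cases are exclusive and exhaustive. A hereditary class that omits a line omits all longer lines, and the same holds for buses. Thus Proposition 2 gives the first case. The second follows from Theorem 1, Corollary 1, Theorem 2, and Proposition 3. The third follows from Propositions 1 and 5. ∎

## VII. Conclusion

Under (A1) and (A2), with liveness and delays defined per module, we have determined the hereditary classes of architectures on which bounded clusters of bounded-size modules lose nothing against a monolithic supervisor. With a prescribed delay, they are exactly the classes that omit a line. With an unspecified finite delay, they are exactly the classes that omit a line and a bus. On the classes in between, bounded clusters still determine everything that a successful supervisor may permit, but no algorithm can bound their size from the size of the modules.

The classification does not cover uncontrollable or unobservable shared events, for which the proof of Lemma 3 fails. It also does not cover $k$-prognosis with $k\ge1$, or modules whose alphabets grow with the plant.
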